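# Optimal Dependence on Horizon and Accuracy in Planning with a Linearly Realizable Optimal State-value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study local planning in Markov decision processes (MDPs) with horizon $H$ and $A$ actions, assuming only that the optimal state-value function is nearly linear in $d$ given features, with a parameter of norm at most $B$. The TensorPlan algorithm of Weisz et al. (2021) acts $\delta$-optimally using $\mathrm{poly}((dH/\delta)^A,B)$ simulator queries per episode. We show that the number of actions need not appear in the exponent of $H$ or of $1/\delta$. Our planner, CentroidPlan, uses $A(2d)^{O(\min\{A,d\})}H^4/\delta^2$ queries per episode, up to the cube of a logarithm, and depends on $B$ only through this logarithm. We also prove that $\Omega(AH^4/\delta^2)$ queries are necessary, even with a single feature. For every fixed $d$, this determines the minimax query complexity up to logarithmic factors. The upper bound allows stochastic transitions, misspecified features and an inaccurate simulator, and it extends to discounted MDPs.

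## 1 Introduction

A local planner receives a state, queries a simulator at states it has already seen, and returns an action. Without further structure, near-optimal behavior takes exponentially many queries in the horizon (Kearns et al., 2002). Weisz et al. (2021) showed that this can be avoided when there are few actions and the optimal value function $v^\star$ is linear in given features. The bound for their TensorPlan algorithm contains the term

$$\tilde O\Big(A^5B^2d^{2A}\Big(\frac{12H^2}{\delta}\Big)^{2A}\frac{H^4}{\delta^2}\Big).$$

With two actions this already scales as $H^{12}/\delta^6$, and each further action costs another factor $H^4/\delta^2$. Some exponential dependence on $A$ is unavoidable (Weisz et al., 2022), but that lower bound does not say which quantities must be raised to the power $A$. We therefore ask:

> *Under linear realizability of $v^\star$, must the exponents of the horizon and the accuracy grow with the number of actions? If not, what are they?*

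The exponents are $4$ and $2$, for every number of actions. Up to logarithmic factors, CentroidPlan has per-episode query cost

$$A^4\binom{d+A}{A}^2\min\Big\{8d,\frac{120H^2}{\delta}\Big\}^{2A-2}\frac{H^4}{\delta^2}.$$

For two actions this is $\tilde O(d^6H^4/\delta^2)$. For every fixed $A$ and all $B\ge1$, it improves on the TensorPlan bound throughout the range of $d,H,\delta$, up to constant and logarithmic factors. A second tuning of the same planner has cost linear in $A$ and exponential in $d$. A lower bound shows that the factor $AH^4/\delta^2$ cannot be improved.

We retain the tensorization of Weisz et al. (2021), which multiplies the Bellman errors of all actions. Multiplying $A$ errors of size $\delta/H$ is what produces their factor $(H^2/\delta)^{2A}$. Our first step is to arrange that each error is large *relative to its own range* over the surviving parameters. Our second step is a search that finds a state worth measuring along one path of sampled successors, which avoids the many rollouts needed to expose rare failures.

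One feature of TensorPlan is not retained. It also competes with suboptimal deterministic policies whose value functions are realizable. We use the Bellman optimality inequalities, so our improvement concerns the case in which $v^\star$ itself is nearly realizable.

Section 2 defines the problem and Section 3 gives the lower bound. Section 4 presents the planner and its guarantee. Sections 5 and 6 discuss earlier work and open questions. Full proofs are in the appendices.

## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$. The MDP has a measurable state space, action set $[A]$ with $A\ge2$, and horizon $H$. A *node* is a pair $z=(s,h)$ of a state and a stage $h\in[H+1]$. It is *terminal* if $h=H+1$. An action at a nonterminal node produces a random reward $R\in[0,1]$ and a random successor $Z$ at the next stage.

The optimal value $v^\star(z)\in[0,H]$ vanishes at terminal nodes. Put $\mathrm{gap}(z,a)=v^\star(z)-\mathbb E[R+v^\star(Z)\mid z,a]$. The Bellman optimality equations give

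$$0\le \mathrm{gap}(z,a)\le H,\qquad \min_a \mathrm{gap}(z,a)=0.\tag{1}$$

### 2.1 Featurized MDPs

Each node has a feature vector $\varphi(z)\in\mathbb R^d$ with $\|\varphi(z)\|_2\le1$. Terminal nodes have $\varphi(z)=0$.

**Definition 2.1 (Realizability).** The MDP is *$(B,\eta)$-realizable* if some $\theta^\star$ with $\|\theta^\star\|_2\le B$ satisfies
$$|v^\star(z)-\langle\varphi(z),\theta^\star\rangle|\le\eta\qquad\text{for all nodes }z.\tag{2}$$

### 2.2 Local planning

We use the protocol of Weisz et al. (2021). At stages $1,\dots,H$ in turn, the planner's function GetAction receives the current node with its features and returns an action. The planner knows $d,A,H,B,\delta$, and may keep data between the calls of an episode.

The planner may query any action at any nonterminal node it has seen. The simulator returns a fresh sample $(R,Z,\varphi(Z))$. It is *$\lambda$-accurate* if $Z$ has the correct law and $R\in[0,1]$ has mean within $\lambda$ of the true mean reward. The *per-episode query cost* is the worst-case total number of queries over the $H$ calls.

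**Definition 2.2 (Sound planner).** A planner is *$\delta$-sound for $(B,\eta,\lambda)$* if, for every $(B,\eta)$-realizable MDP, every $\lambda$-accurate simulator and every initial node $z_1=(s,1)$, its actions earn expected total reward at least $v^\star(z_1)-\delta$.

**Further notation.** A *batch of size $k$ at $z$* consists of $k$ simulator samples for each action at $z$. We write $\hat E_a$ for the average over the samples of action $a$. We write $E_a$ and $P_a$ for expectation and probability under one such sample.

## 3 A lower bound in the horizon and the accuracy

The following bound holds even when the single feature reveals $v^\star$ completely.

**Theorem 3.1.** Let $d\ge1$, $A,H\ge2$, $B\ge H$ and $0<\delta\le H/1024$. Every planner that is $\delta$-sound for $(B,0,0)$ has per-episode query cost at least $2^{-30}AH^4/\delta^2$.

*Proof sketch.* The first half of the episode is a random walk whose endpoint determines the rewards in the second half. At each step, one unknown action adds a bias $\beta$ and is worth order $\beta\sqrt H$. With $\beta$ of order $\delta/H^{3/2}$, a sound planner must find this action at most steps. Each of these steps costs order $A/\beta^2$ queries. Appendix A gives the proof.

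## 4 Efficient planning at the optimal rate

The planner keeps a compact set $\Theta$ of candidate parameters. Let $K$ be its convex hull and $\bar\theta$ the centroid of $K$. Define the *width* and the *upper value* of a node by

$$w(z)=\max_{\theta\in\Theta}\langle\varphi(z),\theta-\bar\theta\rangle\ge0,\qquad u(z)=\langle\varphi(z),\bar\theta\rangle+2w(z).$$

A batch at $z$ gives, for each action, an affine function $g_a(\theta)$ that estimates the gap predicted by $\theta$. By (1), we may require that all the $g_a$ are nonnegative and that one of them is nearly zero. TensorPlan uses only the second requirement.

The first requirement gives a dichotomy. Either imposing it removes a tenth of the volume of $K$, or $\max_K g_a\le4d\,g_a(\bar\theta)$ for every $a$.

The factor $2$ in $u$ exploits the second case. Suppose $u(z)$ exceeds its one-step backup for every action, and let $\theta^+$ attain $w(z)$. Then $2g_a(\theta^+)>g_a(\bar\theta)$, so $g_a(\theta^+)$ is at least a $1/(8d)$ fraction of $\max_Kg_a$. The product $\prod_ag_a$ now separates $\theta^+$ from all surviving parameters, at a relative precision that involves no power of $H$ or $\delta$.

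The same inequality holds at a node that is wider than its successors. Terminal nodes have width zero, so such a node can be reached from any wide node by repeatedly moving to an almost equally wide successor.

### 4.1 The CentroidPlan algorithm

Assume $0<\delta\le H$, since otherwise every planner is sound. Set

$$\tau=\frac{\delta}{30H},\qquad L=\min\Big\{8d,\frac{4H}{\tau}\Big\},\qquad N=\binom{d+A}{A},\qquad \Gamma=\frac{12d(B+1)}{\tau}.$$

There are two tunings of the update budget $T$ and the tolerance $\varepsilon$:

$$\text{(a)}\quad T=\lceil20NA\ln\Gamma\rceil,\quad \varepsilon=\frac{\tau}{4\sqrt T\,L^{A-1}};\qquad\qquad \text{(b)}\quad T=\lceil5d(3L+1)^d\ln\Gamma\rceil,\quad \varepsilon=\frac\tau8.$$

In both cases put $W=34dH$, $\alpha=\tau/W$, $\psi(t)=t+\alpha t^2$, $M=dT$, and

$$\iota=\ln\frac{120AMHW}{\tau},\qquad m=\Big\lceil\frac{5W\iota}{\tau^2}\Big\rceil,\qquad n=\Big\lceil\iota\max\Big\{\frac{8H^2}{\varepsilon^2},\frac{5W^2}{\tau^2}\Big\}\Big\rceil.$$

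A node is *wide* if $w(z)>2H\tau$, and *narrow* otherwise. The objects $K,\bar\theta,w,u$ always refer to the current $\Theta$. The planner is *exhausted* if it has completed $T$ updates or if $K$ has zero volume.

**Algorithm 1: GetAction$(z)$**

1. If $z$ is at stage $1$, set $\Theta=[-B-1,B+1]^d$ and draw $J$ uniformly from $[M]$. Then simulate $J-1$ episodes from $z$, choosing actions with Act and keeping all updates.
2. Return Act$(z)$.

**Algorithm 2: Act$(z)$**

1. If the planner is exhausted, return action $1$.
2. Draw a batch of size $m$ at $z$.
3. If $z$ or a sampled successor is wide, choose such a node $z'$, run Update(Descend$(z')$), and go to line 1.
4. Compute $S_a=\hat E_a\,\psi\big(R+u(Z)-u(z)\big)$ for each $a$.
5. If $\max_aS_a<-3\tau$, run Update$(z)$ and go to line 1.
6. Return an action maximizing $S_a$.

**Algorithm 3: Descend$(z)$**

1. Draw a batch of size $m$ at $z$.
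2. If a sampled successor $Z$ has $w(Z)>w(z)-2\tau$, set $z\leftarrow Z$ and go to line 1. Otherwise return $z$.

**Algorithm 4: Update$(z)$**

1. Draw a batch of size $n$ at $z$, and define
$$g_a(\theta)=\varepsilon+\langle\varphi(z),\theta\rangle-\hat E_a\big[R+\langle\varphi(Z),\theta\rangle\big].$$
2. Keep only those $\theta\in\Theta$ that satisfy all of the following:
   - $0\le g_a(\theta)\le2H$ for every $a$;
   - $g_a(\theta)\le2\varepsilon$ for some $a$;
   - $|\langle\varphi(Z),\theta\rangle|\le2H$ for every successor $Z$ in this batch.

The set $\Theta$ is always a finite union of polytopes. The planner does not need to know $\eta$ or $\lambda$.

**Theorem 4.1.** Let $d,H\ge1$, $A\ge2$, $B>0$ and $0<\delta\le H$, and put $\ell=\ln(AH\Gamma)$. With either tuning, CentroidPlan is $\delta$-sound for $(B,\eta,\lambda)$ whenever $2\eta+\lambda\le\varepsilon/4$. Its per-episode query cost is

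$$\text{(a)}\quad O\Big(A^4N^2L^{2A-2}\,\ell^3\,\frac{H^4}{\delta^2}\Big),\qquad\qquad\text{(b)}\quad O\Big(A\,d^4(3L+1)^d\,\ell^2\,\frac{H^4}{\delta^2}\Big).$$

The implied constants are absolute.

*Proof sketch.* With high probability, a small ball around $\theta^\star$ is never removed (Lemma B.2). Each update either reduces the volume of $K$ by a constant factor or removes a parameter with the relative margin described above (Lemma B.4). Hence there are fewer than $T$ updates (Lemma B.5). Between updates, a slightly convex function of the reward collected plus the upper value is nearly a submartingale. Actions are taken only at narrow nodes, so each update changes this quantity by $O(d\delta)$. Averaging over $M=dT$ episodes gives loss at most $\delta$ (Lemma B.6). Appendix B gives the full proof.

Using tuning (a) when $A\le d$ and tuning (b) otherwise, and comparing with Theorem 3.1, gives the following.

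**Corollary 4.2.** Under exact realizability and with an exact simulator, $A(2d)^{O(\min\{A,d\})}\ell^3H^4/\delta^2$ queries per episode suffice. For fixed $d$, and for $H\ge2$, $B\ge H$ and $\delta\le H/1024$, the minimax per-episode query cost is $\tilde\Theta(AH^4/\delta^2)$.

The tolerated error $\varepsilon/4$ is linear in $\delta/H$ up to a logarithmic factor, and equals $\delta/(960H)$ under tuning (b). The corresponding tolerance of TensorPlan scales as $(\delta/H^2)^A$.

### 4.2 Discounted MDPs

Consider a discount factor $\gamma\in[0,1)$ and stage-independent features for which the discounted optimal value satisfies (2). Let $0<\delta\le1/(1-\gamma)$. Let $H$ be the least integer that is at least $1/(1-\gamma)$ and satisfies $\gamma^H/(1-\gamma)\le\varepsilon/16$, where $\varepsilon$ is computed with this $H$. Since $\ln(1/\varepsilon)=O(A\ell)$, we have $H=\tilde O(A/(1-\gamma))$.

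**Corollary 4.3.** Suppose $2\eta+\lambda\le\varepsilon/8$. Run CentroidPlan for $H$ steps, multiplying the rewards and features of stage $h\le H$ by $\gamma^{h-1}$, and act arbitrarily afterwards. The resulting policy is $2\delta$-optimal. Its query cost over the entire trajectory is bounded as in Theorem 4.1.

*Proof.* The proof of Theorem 4.1 works with nodes, so it permits stage-dependent rewards. The optimal value of the truncated problem at $(s,h)$ is within $\gamma^H/(1-\gamma)$ of $\gamma^{h-1}v^\star(s)$. This problem is therefore $(B,\eta+\varepsilon/16)$-realizable, and Theorem 4.1 applies. Truncation loses at most a further $\varepsilon/16\le\delta$. ∎

## 5 Related work

**Planning with a realizable optimal value.** The closest work is Weisz et al. (2021). The protocol, the elimination of parameters through estimated Bellman errors, and the tensorization are theirs. Weisz et al. (2022) extend the $\mathrm{poly}((dH/\delta)^A,B)$ bound to two related classes. They also prove a $2^{\Omega(\min\{d^{1/4},H^{1/2}\})}$ lower bound with $\min\{d^{1/4},H^{1/2}\}$ actions. We know of no published bound under $v^\star$-realizability alone that is polynomial in $d$ for fixed $A$ and has exponents of $H$ and $1/\delta$ independent of $A$.

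**Additional assumptions.** Polynomial dependence on $A$ is possible when more is given. Amortila et al. (2022) use queries to an expert and $\tilde O(d^2H^5AB^4/\delta^4)$ samples. The recursive search of Mhammedi et al. (2024) requires pushforward coverability, together with an action gap or realizability for all policies. Their search, and the uncertainty checks of Yin et al. (2022), are precedents for redirecting a local simulator to states of uncertain value.

**Techniques.** Treating Bellman inequalities as linear constraints on the parameter goes back to Schweitzer and Seidmann (1985). Lemma B.3 is a shallow-cut consequence of the inequality of Grünbaum (1960). Statements of this kind are standard in centroid methods (Bertsimas and Vempala, 2004; Lobel et al., 2018). The determinant argument in Lemma B.5 is the usual one for the eluder dimension of linear classes (Russo and Van Roy, 2014). Saving a horizon factor through Bernstein's inequality follows Azar et al. (2013). The testing step of our lower bound is the bandit argument of Auer et al. (2002).

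## 6 Conclusions and discussion

Under linear realizability of $v^\star$, the number of actions affects the power of the dimension but not the rate $H^4/\delta^2$, and this rate is optimal.

We do not claim that our power of $d$ is optimal. We also do not know whether the same rate is possible, with polynomial dependence on $d$, when competing with a suboptimal realizable policy. Its Bellman errors can have either sign, so the centroid argument does not apply. Finally, our bounds concern queries only. Polynomial running time is ruled out for a constant number of actions unless $\mathrm{NP}=\mathrm{RP}$ (Kane et al., 2022).

## Appendix A. Proof of Theorem 3.1

**The instances.** Put $k=\lfloor H/2\rfloor\ge H/3$ and $\beta=256\delta/(H\sqrt k)\le1/(4\sqrt k)$. The states are the integer pairs $(i,y)$ with $i\in[k+1]$ and $|y|<i$. We call $i$ the *level*. The episode starts at $(1,0)$.

An instance is specified by $b\in[A]^k$. At level $i\le k$, action $a$ gives no reward and leads to $(i+1,y\pm1)$. The plus sign has probability $\frac12+\beta\mathbb 1\{a=b_i\}$. The state $(k+1,y)$ is absorbing and pays $\rho(y)$ per step, where $\rho(y)$ is $\frac12+y/(18\sqrt k)$ clipped to $[0,1]$.

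The instances differ only by relabeling the actions at each state, so they share the same $v^\star$. Take $\varphi(z)=(v^\star(z)/H,0,\dots,0)$ and $\theta^\star=(H,0,\dots,0)$. Every instance is $(B,0)$-realizable, and the feature map does not depend on $b$.

**The cost of a wrong action.** Since $\rho$ is nondecreasing, backward induction shows that $b_i$ is optimal at level $i$. At state $(i,y)$ and stage $i$, every other action has gap
$$\beta(H-k)\,\mathbb E[\rho(y+\Xi+1)-\rho(y+\Xi-1)],$$
where $\Xi$ is a sum of $k-i$ independent signs of mean $2\beta$.

We have $|\mathbb E\Xi|\le\sqrt k$ and $\mathrm{Var}\,\Xi\le k$. By Chebyshev's inequality, $|\Xi|\le3\sqrt k$ with probability at least $3/4$. The function $\rho$ is affine on $[-9\sqrt k,9\sqrt k]$. Hence the gap is at least $\beta H/(24\sqrt k)$ whenever $|y|\le5\sqrt k$.

Under any planner, the position at level $i$ is a drift in $[0,\sqrt k]$ plus a martingale of variance at most $k$. It exceeds $5\sqrt k$ in absolute value with probability at most $1/16$. Let $a_i$ be the action played at stage $i$. The suboptimality equals the expected sum of the gaps, so it is at least
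$$\frac{\beta H}{24\sqrt k}\sum_{i=1}^k\Big(\mathbb P(a_i\ne b_i)-\frac1{16}\Big).\tag{3}$$

**Finding the right actions.** Put $q=A/(128\beta^2)$, and suppose that the planner uses at most $kq/8$ queries. Draw $b$ uniformly. Let $N_i$ count the queries at level $i$ made before $a_i$ is returned.

Fix $i$ and condition on the other coordinates of $b$. Stop the interaction when $a_i$ is returned, or just before a query would exceed either the total budget or $q$ queries at level $i$. Let $\mathbb P_a$ be the law of the stopped interaction when $b_i=a$. Let $\mathbb P_0$ be its law when no action is biased at level $i$, with the features unchanged.

If $n_a$ counts the queries of action $a$ at level $i$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=-\tfrac12\ln(1-4\beta^2)\,\mathbb E_0n_a\le4\beta^2\,\mathbb E_0n_a.$$
The events that the stopped interaction returns $a_i=a$ are disjoint, and $\sum_an_a\le q$. By the inequalities of Pinsker and Jensen,
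$$\mathbb P(a_i=b_i,\ N_i\le q)\le\frac1A+\sqrt{\frac{2\beta^2q}{A}}\le\frac58.$$

At most $k/8$ levels have $N_i>q$. Therefore $\sum_i\mathbb P(a_i\ne b_i)\ge k/4$. The average of (3) over $b$ is then at least $\beta H\sqrt k/128=2\delta$, so the planner is not sound. A sound planner thus needs more than
$$\frac{kq}{8}=\frac{Ak^2H^2}{2^{26}\delta^2}\ge2^{-30}\frac{AH^4}{\delta^2}$$
queries. ∎

## Appendix B. Proof of Theorem 4.1

Fix the MDP, the simulator, $\theta^\star$ and the initial node $z_1$. The parameters satisfy
$$\tau\le\tfrac1{30},\qquad\varepsilon\le\tfrac\tau8,\qquad\Gamma\ge360,\qquad8\le L\le\tfrac\Gamma2.$$

We analyze the process that initializes $\Theta$ and then simulates all $M$ episodes from $z_1$ using Act. Section B.5 relates it to the real episode.

Descend starts at a wide node. After $j\le H$ moves, its node has width greater than $2(H-j)\tau\ge0$, and so is not terminal. Hence Descend draws at most $H$ batches. On every run, the process therefore draws at most $MH+T$ batches in Act, $TH$ in Descend and $T$ in Update. The total is at most $4MH$.

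### B.1 Concentration bounds

Let $\bar u$ be $u$ clipped to $[-W,W]$. For the analysis only, define
$$V(z)=\begin{cases}\bar u(z)&\text{if $z$ is narrow,}\\ v^\star(z)&\text{if $z$ is wide.}\end{cases}$$
If the planner is exhausted, put $V=v^\star$. Always $|V|\le W$, and $V$ vanishes at terminal nodes.

For a sample at $z$ and $f\in\{\bar u,V\}$, put $D_f=R+f(Z)-f(z)$, so that $|D_f|\le3W$. We call a batch at $z$ *good* if the applicable condition below holds for every action $a$. All functions refer to $\Theta$ just before the batch is drawn.

- **In Act.** For both $f\in\{\bar u,V\}$,
$$E_aD_f-\tau\le\hat E_a\psi(D_f)\le E_a[D_f+2\alpha D_f^2]+\tau.\tag{4}$$
- **In Descend.** If $P_a(w(Z)>w(z)-2\tau)>\iota/m$, then some sample of action $a$ lies in this event.
- **In Update.** The average of $R+v^\star(Z)$ is within $\varepsilon/4$ of its mean. The averages of $R+\bar u(Z)$ and of $\min\{w(Z),W\}$ are within $\tau$ of their means.

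Let $\mathcal G$ be the event that all batches are good.

**Lemma B.1.** $\mathbb P(\mathcal G^c)\le\tau/(5W)$.

*Proof.* Condition on the history before a batch and fix an action. The functions involved are then fixed, and the samples are independent.

For a batch in Act, write $D=D_f$. Since $\alpha|D|\le1$, we have $|\psi(D)|\le2|D|\le2/\alpha$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$,
$$|\hat E_a\psi(D)-E_a\psi(D)|\le\sqrt{\frac{8\iota E_aD^2}{m}}+\frac{8\iota}{3\alpha m}\le\alpha E_aD^2+\frac{5\iota}{\alpha m}\le\alpha E_aD^2+\tau.$$
This is (4).

For a batch in Descend, the failure probability is at most $(1-\iota/m)^m\le e^{-\iota}$.

For a batch in Update, the three variables range over intervals of length at most $H$, $3W$ and $W$. For an interval of length $b$, Hoeffding's inequality bounds the error by $b\sqrt{\iota/(2n)}$ with probability at least $1-2e^{-\iota}$. The choice of $n$ gives the required accuracies.

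A union bound over batches and actions gives $\mathbb P(\mathcal G^c)\le24AMHe^{-\iota}=\tau/(5W)$. ∎

**Lemma B.2.** As long as all batches are good, $\Theta$ contains the Euclidean ball of radius $\varepsilon/4$ around $\theta^\star$.

*Proof.* The initial cube contains this ball. Take $\theta$ in the ball and consider an update at $z$. We compare $g_a(\theta)-\varepsilon$ with $\mathrm{gap}(z,a)$.

Replacing $\theta$ by $\theta^\star$ costs at most $\varepsilon/2$. Replacing the linear values by $v^\star$ costs at most $2\eta$. Replacing the average by its mean costs at most $\varepsilon/4$, and correcting the mean reward costs at most $\lambda$. These errors sum to at most $\varepsilon$. Hence
$$\mathrm{gap}(z,a)\le g_a(\theta)\le\mathrm{gap}(z,a)+2\varepsilon.$$
By (1), $\theta$ meets the first two requirements of Update. It meets the third because $|\langle\varphi(Z),\theta\rangle|\le H+\eta+\varepsilon/4\le2H$. ∎

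### B.2 A centroid inequality

We use the following theorem of Grünbaum (1960). A closed halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of the body's volume.

**Lemma B.3.** Let $K\subset\mathbb R^d$ be a convex body with centroid $\bar\theta$. Let $f$ be an affine function with $\mathrm{vol}(K\cap\{f\ge0\})>0.9\,\mathrm{vol}\,K$. Then $f(\bar\theta)\ge0$ and $\max_Kf\le4d\,f(\bar\theta)$.

*Proof.* The claim is clear if $f$ is constant. Otherwise let $\theta'$ maximize $f$ on $K$, so that $f(\theta')>0$. Suppose that $f(\theta')>4d\,f(\bar\theta)$. The map
$$\theta\mapsto\Big(1-\frac1{4d}\Big)\theta+\frac1{4d}\theta'$$
then sends $K\cap\{f\ge0\}$ into $K\cap\{f\ge f(\bar\theta)\}$. It multiplies volumes by $(1-\frac1{4d})^d\ge\frac34$. The latter set thus has more than a $0.675>1-1/e$ fraction of the volume, a contradiction. Hence $0<f(\theta')\le4d\,f(\bar\theta)$. ∎

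Apply the lemma to $f(\theta)=w(z)-\langle\varphi(z),\theta-\bar\theta\rangle$, which is nonnegative on $K$ and has $f(\bar\theta)=w(z)$. If $\theta^\star\in K$, then
$$u(z)-\langle\varphi(z),\theta^\star\rangle=f(\theta^\star)+w(z)\in[0,\,5d\,w(z)].$$
Consequently, as long as all batches are good,
$$u=\bar u=V\ \text{ at narrow nodes},\qquad v^\star-\eta\le V\le v^\star+\eta+10dH\tau\ \text{ at all nodes}.\tag{5}$$

### B.3 The number of updates

Let $K$ and $K'$ be the convex hulls before and after an update. Call the update a *cut* if $\mathrm{vol}\,K'\le0.9\,\mathrm{vol}\,K$.

**Lemma B.4.** Consider an update at $z$ that is not a cut, and suppose that all batches up to and including its own are good. Let $\theta^+\in\Theta$ attain $w(z)$ before the update. Then, for every action $a$,
$$g_a(\theta^+)\ge\frac\tau2,\qquad0\le g_a(\theta)\le L\,g_a(\theta^+)\quad\text{for all }\theta\in K'.\tag{6}$$

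*Proof.* Here $\bar\theta,w,u$ refer to the set before the update. Lemma B.3 applies to every affine function that is nonnegative on $K'$. In particular,
$$g_a(\bar\theta)\ge0,\qquad\max_Kg_a\le4d\,g_a(\bar\theta).\tag{7}$$

It also applies to $2H\pm\langle\varphi(Z),\cdot\rangle$ for each successor $Z$ in the update's batch. This gives $|\langle\varphi(Z),\bar\theta\rangle|\le2H$, and then $w(Z)\le16dH$. Thus, for these successors,
$$\min\{w(Z),W\}=w(Z),\qquad\bar u(Z)=u(Z).\tag{8}$$

By the definition of the width,
$$g_a(\theta^+)-g_a(\bar\theta)\ge w(z)-\hat E_aw(Z).\tag{9}$$
We claim that
$$2g_a(\theta^+)\ge g_a(\bar\theta)+\tau\qquad\text{for every }a.\tag{10}$$

*Case 1: the update comes from line 3 of Act.* Every successor in the last batch of Descend had width at most $w(z)-2\tau$. In particular $w(z)-2\tau\ge0$. That batch is good, so
$$E_a\min\{w(Z),W\}\le w(z)-2\tau+\frac{W\iota}{m}\le w(z)-\frac{3\tau}2.$$
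The update's batch is also good, so (8) gives $\hat E_aw(Z)\le w(z)-\tau/2$. By (9), $2g_a(\theta^+)\ge2g_a(\bar\theta)+\tau$. With (7), this implies (10).

*Case 2: the update comes from line 5 of Act.* The node $z$ and all successors in the batch of Act were narrow. By (5), $S_a$ is the average of $\psi(D_{\bar u})$ over that batch. Since $S_a<-3\tau$, inequality (4) gives $u(z)-E_a[R+\bar u(Z)]>2\tau$. The update's batch is good, so (8) gives $u(z)-\hat E_a[R+u(Z)]\ge\tau$. By (9),
$$2g_a(\theta^+)-g_a(\bar\theta)\ge g_a(\bar\theta)+2w(z)-2\hat E_aw(Z)=\varepsilon+u(z)-\hat E_a[R+u(Z)]\ge\tau.$$

This proves (10). Together with (7), it gives $g_a(\theta^+)\ge\tau/2$ and $\max_Kg_a\le8d\,g_a(\theta^+)$. On $K'$ we also have $0\le g_a\le2H\le(4H/\tau)\,g_a(\theta^+)$. This proves (6). ∎

**Lemma B.5.** As long as all batches are good, the planner is not exhausted.

*Proof.* The volume stays positive by Lemma B.2. Suppose that $T$ updates are completed with all batches good.

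The initial volume is $(2B+2)^d$, and every hull contains a cube of side $\varepsilon/(2\sqrt d)$. Since $\ln(10/9)>1/10$, the number of cuts is at most
$$10d\ln\frac{4\sqrt d\,(B+1)}{\varepsilon}.\tag{11}$$

Number the other updates $1,\dots,k$, where $k\le T$. For update $i$, let $g_{i,a}$ be its affine functions, $\theta_i$ its point from Lemma B.4, and $K_i$ the hull before it. If $i<j$, then $\theta_j$ has survived update $i$. It therefore lies in the hull after that update, and
$$\min_ag_{i,a}(\theta_j)\le2\varepsilon.\tag{12}$$

*Tuning (a).* Put $p_i(\theta)=\prod_a\big(g_{i,a}(\theta)/g_{i,a}(\theta_i)\big)$. By (6) and (12),
$$p_i(\theta_i)=1,\qquad0\le p_i(\theta_j)\le\frac{4\varepsilon}{\tau}L^{A-1}=\frac1{\sqrt T}\quad(i<j).$$

Let $r=2d(B+1)$ and $\mu_j=\big((1,\theta_j)/r\big)^{\otimes A}$. This tensor has norm at most $1$. It lies in the space of symmetric tensors, which has dimension $N$.

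Write $g_{i,a}(\theta)=\langle\xi_{i,a},(1,\theta)\rangle$, where $\|\xi_{i,a}\|_2\le3$. Let $\pi_i$ be the orthogonal projection of $\bigotimes_a\big(r\xi_{i,a}/g_{i,a}(\theta_i)\big)$ onto the symmetric tensors. Then
$$\langle\pi_i,\mu_j\rangle=p_i(\theta_j),\qquad\|\pi_i\|_2\le(6r/\tau)^A=\Gamma^A.$$

On this space define $\Lambda_j=I+\sum_{i\le j}\pi_i\pi_i^\top$. We have $\mu_j^\top\Lambda_{j-1}\mu_j\le1+(j-1)/T\le2$. Since $\langle\pi_j,\mu_j\rangle=1$, the Cauchy–Schwarz inequality gives $\pi_j^\top\Lambda_{j-1}^{-1}\pi_j\ge1/2$. Each step therefore multiplies the determinant by at least $3/2$. Bounding the determinant through the trace,
$$(3/2)^k\le\det\Lambda_k\le(1+k\Gamma^{2A}/N)^N.$$
With $t=k/N$, this gives $0.4t\le\ln(1+t)+2A\ln\Gamma\le t/5+1+2A\ln\Gamma$. Hence $k\le11NA\ln\Gamma$.

Next, $N\le(d+1)^A\le\Gamma^A$, and so $T\le\Gamma^{2A}$. The argument of the logarithm in (11) is at most $2\Gamma L^{A-1}\sqrt T\le\Gamma^{2A}$. Since $N\ge\binom{d+2}2\ge3d$, there are at most $20dA\ln\Gamma\le7NA\ln\Gamma$ cuts. The total number of updates is at most $18NA\ln\Gamma<T$, a contradiction.

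*Tuning (b).* The argument of the logarithm in (11) is now at most $3\Gamma$, so there are at most $12d\ln\Gamma$ cuts. Group the other updates by the value of $\lfloor\log_2((2B+2)^d/\mathrm{vol}\,K_i)\rfloor$. There are at most $1+d\log_2(3\Gamma)\le2d\ln\Gamma$ groups.

Fix a group with first index $i_0$ and last index $i_1$, so that $\mathrm{vol}\,K_{i_1}\ge\frac12\mathrm{vol}\,K_{i_0}$. We claim that the sets $\theta_i+K_{i_1}/(3L)$, for $i$ in the group, are disjoint. If those of $i<j$ meet, then $\theta_i-\theta_j=(\kappa'-\kappa)/(3L)$ for some $\kappa,\kappa'\in K_{i_1}$. By (6), for every $a$,
$$g_{i,a}(\theta_i)-g_{i,a}(\theta_j)=\frac{g_{i,a}(\kappa')-g_{i,a}(\kappa)}{3L}\le\frac{g_{i,a}(\theta_i)}3.$$
But (12) and (6) give an action with $g_{i,a}(\theta_j)\le\tau/4\le g_{i,a}(\theta_i)/2$. This proves the claim.

All these sets lie in $(1+\frac1{3L})K_{i_0}$. Comparing volumes, the group has at most $2(3L+1)^d$ members. The total number of updates is at most $\big(4(3L+1)^d+12\big)d\ln\Gamma<T$, again a contradiction. ∎

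### B.4 Value bound

Let $X_j\in[0,H]$ be the total simulated reward of episode $j$.

**Lemma B.6.** $\frac1M\sum_{j=1}^M\mathbb EX_j\ge v^\star(z_1)-27H\tau$.

*Proof.* Index the steps by $t=(j,h)$ in chronological order. Let $z_t$ be the current node, and $C_t$ the reward collected earlier in the same episode. Let $a_t$ be the action returned by Act, and $V_t$ the function $V$ at that moment. Let $\mathcal F_t$ be the history up to that moment, and $\mathcal G_t\in\mathcal F_t$ the event that all batches so far are good.

The next transition $(R_t,Z_t)$ is a fresh sample. Define
$$Y_t=C_t+V_t(z_t),\qquad D_t=R_t+V_t(Z_t)-V_t(z_t),$$
$$F(y)=y+3\alpha y^2,\qquad\Delta_t=F(Y_t+D_t)-F(Y_t).$$
Both $Y_t$ and $Y_t+D_t$ lie in $[-2W,2W]$. On this interval $|F'-1|\le12\tau\le\frac12$. Hence $|\Delta_t|\le5W$ and
$$\Delta_t=F'(Y_t)D_t+3\alpha D_t^2\ge F'(Y_t)\,(D_t+2\alpha D_t^2).$$

On $\mathcal G_t$, Lemma B.5 shows that the action was returned in line 6. Thus $S_{a_t}\ge-3\tau$, and $z_t$ and all successors in the last batch were narrow. By (5), $S_{a_t}$ is the average of $\psi(D_{V_t})$ over the samples of $a_t$ in that batch. Inequality (4) gives $\mathbb E[D_t+2\alpha D_t^2\mid\mathcal F_t]\ge-4\tau$. It follows that $\mathbb E[\Delta_t\mid\mathcal F_t]\ge-6\tau$ on $\mathcal G_t$. Since $\mathcal G\subset\mathcal G_t$, Lemma B.1 yields
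$$\mathbb E[\Delta_t\mathbb 1_{\mathcal G}]\ge-6\tau-5W\,\mathbb P(\mathcal G^c)\ge-7\tau.\tag{13}$$

We have $Y_{j,H}+D_{j,H}=X_j$, so
$$F(X_j)=F(Y_{j,1})+\sum_{h=1}^H\Delta_{j,h}+\sum_{h=1}^{H-1}\big[F(Y_{j,h+1})-F(Y_{j,h}+D_{j,h})\big].$$
The two arguments in a bracket differ by $V_{j,h+1}(z_{j,h+1})-V_{j,h}(z_{j,h+1})$. The bracket vanishes unless an update occurs during step $(j,h+1)$. Over all episodes, at most $T$ brackets are therefore nonzero. On $\mathcal G$, (5) bounds each of them in absolute value by $\frac32(10dH\tau+2\eta)\le17dH\tau$.

On $\mathcal G$ we also have $F(Y_{j,1})\ge Y_{j,1}\ge v^\star(z_1)-\eta$. Moreover $F(X_j)\le X_j+3\alpha H^2\le X_j+H\tau$. Since $M=dT$, on $\mathcal G$,
$$\frac1M\sum_jX_j\ge v^\star(z_1)-\eta-18H\tau+\frac1M\sum_t\Delta_t.$$
Multiply by $\mathbb 1_{\mathcal G}$, take expectations, and use (13) and $X_j\ge0$. This gives
$$\frac1M\sum_j\mathbb EX_j\ge v^\star(z_1)-H\,\mathbb P(\mathcal G^c)-\eta-25H\tau\ge v^\star(z_1)-27H\tau.\qquad∎$$

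### B.5 Final bound

The simulator generates successors with the correct law, and Act uses only the rewards in its own batches and those of its subroutines. Given $J=j$, the nodes and actions of the real episode therefore have the same law as those of episode $j$ above. The true and simulated mean rewards differ by at most $\lambda\le\tau$ per step. By Lemma B.6, the planner earns at least
$$v^\star(z_1)-28H\tau\ge v^\star(z_1)-\delta.$$
This proves soundness.

By the count of batches at the start of this appendix, the number of queries on every run is at most
$$Am(MH+T+TH)+AnT+MH=O\Big(AT\iota\Big(d^2+\frac{\tau^2}{\varepsilon^2}\Big)\frac{H^4}{\delta^2}\Big).$$

Under tuning (a), we have $T=O(NA\ell)$, $\iota=O(A\ell)$, $d^2\le T$ and $\tau^2/\varepsilon^2=16TL^{2A-2}$. Under tuning (b), we have $T=O(d(3L+1)^d\ell)$, $\iota=O(d\ell)$ and $\tau/\varepsilon=8$. Substitution gives the two bounds of Theorem 4.1. ∎
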